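# Stability Is Asymptotically Free: The Attractor Capacity of Looped Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped neural network of width $d$ can have exponentially many attracting fixed points, but their positions cannot be chosen freely. At most $d+1$ generic real vectors can be fixed points of one such network, and the standard ways of making them fixed points need not make them attracting. We show that attraction costs asymptotically nothing when each neuron has its own leak rate. For every non-affine analytic activation with positive derivative, almost every family of $(1-o(1))d$ vectors in the range of the activation can be stored exactly as attractors, without hidden neurons. This also determines, to first order, the capacity of continuous-time recurrent networks with free time constants. For the plain loop $x\mapsto g(Wx+b)$, we store $\lfloor d/2\rfloor$ generic vectors with an arbitrarily small local contraction constant. The main construction stabilizes about $d^2$ eigenvalues with only $o(d^2)$ free weights.

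## 1 INTRODUCTION

A looped neural network applies one layer repeatedly until its hidden state settles. Its attracting fixed points serve as predictions in equilibrium models [BKK19] and as memories in attractor networks [Hop84, RBU20]. Ke, Li, Liang, Shi and Song [KLL+24] gave a contraction criterion for the loop $x\mapsto g(Wx+b)$ on $\mathbb R^d$ and used it to exhibit $2^d$ robust fixed points.

Those fixed points lie near a grid determined by the activation. A network that represents data needs fixed points at positions determined by the data. Making $P$ given vectors fixed is a linear interpolation problem, and it is generically solvable exactly when $P\le d+1$.

Making them attracting is harder. Interpolation leaves about $d(d-P)$ free weights, and these must stabilize $P$ different Jacobians with $Pd$ eigenvalues in total. This count suggests a barrier near $P=d/2$. For a particular choice of interpolating weights, Cohen and Lengyel [CL25] find that stability is indeed lost below the interpolation capacity, at a load that depends on the activation. This raises the question:

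> *How many arbitrary real vectors can a looped neural network store as attracting fixed points?*

We prove that the answer is $(1-o(1))d$ when the loop has a residual connection with one leak rate per neuron. The leak rates add only $d$ parameters and do not move any fixed point. The vectors need not be random, independent or well separated. They only have to avoid a closed set of measure zero.

**Our contributions:**

- We store $d-O\big(d\sqrt{\log\log d/\log d}\big)$ generic vectors as attractors, against the upper bound $d+1$ (Theorem 4.1).
- For the plain loop of [KLL+24], we store $\lfloor d/2\rfloor$ generic vectors with any prescribed bound $K>0$ on the spectral radius (Theorem 4.2).
- We deduce that the capacity is asymptotically one pattern per neuron for tanh, logistic, softplus and exponential networks, in discrete and continuous time (Corollary 6.1).

These are existence theorems. The weights and leak rates span many orders of magnitude, and we give no quantitative bound on the basins of attraction.

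**Roadmap.** Section 2 discusses earlier work. Section 3 sets up the model. Section 4 states the main results, and Section 5 gives the main construction. Section 6 treats specific activations, and Section 7 concludes.

## 2 RELATED WORK

Section 2.1 covers the storage of prescribed patterns. Section 2.2 covers the methods that we borrow.

### 2.1 Storing Prescribed Patterns

For random binary patterns the optimal capacity is $2d$ [Gar88], and saturating the neurons gives local stability. A real-valued pattern leaves no such freedom, because it prescribes the slope of every neuron. Pseudo-inverse rules [PGD86] then give fixed points with no guarantee of attraction.

Atiya and Abu-Mostafa [AA93] obtain stable analog memories by adding about one hidden neuron per pattern. Festa, Hennequin and Lengyel [FHL14] optimize stability numerically. The closest work is [CL25], which locates a stability transition for dense random patterns. We know of no earlier bound linear in $d$ that holds without hidden neurons for all generic patterns.

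### 2.2 Simultaneous Stabilization

Our problem is a structured case of simultaneous stabilization. The pole placement approach to such problems [GB83, Wan92] uses at least one parameter per eigenvalue, and Theorem 4.2 follows that approach.

To go further we use three known ideas. Fisher and Fuller [FF58] showed that widely separated rates reduce stability to the signs of minors; Lemma 5.1 is a feedback version of their argument. Maass [Maa94] showed that a network can store an unbounded number of bits per weight. Dense graphs that decompose into induced matchings allow channels to be shared without interference [BLM93, AMS12]. The particular graph we use also appears in coded caching [SZG18].

## 3 PRELIMINARY

We fix notation in Section 3.1, define the model in Section 3.2, and describe the freedom left by interpolation in Section 3.3.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. For a matrix $A$, its $i$-th row is $A_i$ and its spectral radius is $\rho(A)$. The $j$-th unit row vector is $\mathbf e_j$. Let $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$. A matrix is *Hurwitz* if it has no eigenvalue in $\mathbb C_+$. A property is *generic* if it holds outside a closed set of Lebesgue measure zero.

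### 3.2 Looped Neural Networks

Throughout, $g:\mathbb R\to\mathbb R$ is real analytic, not affine, and applied entrywise.

**Definition 3.1** (Looped network). For $W\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$ and leak rates $\eta\in(0,1]^d$, the looped network iterates
$$f(x)=x+\operatorname{diag}(\eta)\big(g(Wx+b)-x\big).$$
The loop is *plain* if every $\eta_i=1$. The plain loop is the model of [KLL+24].

**Definition 3.2** (Storage). A *family* consists of $u^1,\dots,u^P\in\mathbb R^d$. Its *patterns* are $x^\mu=g(u^\mu)$, and its *slopes* are the numbers $D_i^\mu=g'(u_i^\mu)$. Put
$$D^\mu=\operatorname{diag}(D_1^\mu,\dots,D_d^\mu),\qquad J^\mu=\operatorname{diag}(\eta)(D^\mu W-I).$$
A network *stores the family as attractors* if, for every $\mu$,
$$Wx^\mu+b=u^\mu\qquad\text{and}\qquad\rho(I+J^\mu)<1.$$

In that case $x^\mu$ is a fixed point of $f$ with Jacobian $I+J^\mu$. For any $K\in(\rho(I+J^\mu),1)$, the map $f$ is a $K$-contraction near $x^\mu$ in a suitable norm. So nearby states converge geometrically, and sufficiently small noise in each loop causes at most a proportional error.

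### 3.3 Interpolating Weights

Let $2\le P\le d$ and $n=P-1$. We call neurons $1,\dots,n$ the *main neurons*, neuron $P$ the *sensor*, and the others *helpers*. The patterns prescribe the states of all three kinds.

Let $X,U\in\mathbb R^{d\times n}$ have columns $x^\nu-x^P$ and $u^\nu-u^P$, for $\nu\in[n]$. The equations $Wx^\mu+b=u^\mu$ are equivalent to $WX=U$ and $b=u^P-Wx^P$. Let $X_*$ be the top $n\times n$ block of $X$. The following lemma is proved in Appendix B.

**Lemma 3.3** (Generic families). *A generic family has the following properties.*

- **(G1)** *$X_*$ is invertible and all slopes are nonzero.*
- **(G2)** *For every $\mu$ and $j\in[n]$, the rows $X_i-D_i^\mu U_i$ $(i<j)$, $D_P^\mu U_P-X_P$, and $X_i$ $(j<i\le n)$ are linearly independent.*
- **(G3)** *For every $\mu$ and $z\in\mathbb C$, the rows $zX_i-D_i^\mu U_i$ $(i\in[P])$ span $\mathbb C^n$.*
- **(G4)** *For every $\mathcal I\subseteq[d]$ of size $P$, the $P$ vectors $(D_i^\mu)_{i\in\mathcal I}$ are linearly independent. For all disjoint $\mathcal I,\mathcal I'\subseteq[d]$ with $|\mathcal I||\mathcal I'|\ge P$, so are the $P$ vectors $(D_i^\mu D_{i'}^\mu)_{i\in\mathcal I,\,i'\in\mathcal I'}$.*

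Put $\bar W=UX_*^{-1}$ and $F=XX_*^{-1}$. For a perturbation $\xi$ of the state, write
$$\xi_*=(\xi_1,\dots,\xi_n)^\top,\qquad v=\xi_P-F_P\xi_*.$$
The next lemma lets the helpers act as an arbitrary linear circuit driven by $v$, while the patterns remain exact fixed points.

**Lemma 3.4** (Decoupling). *Let $e=(e_i)_{i>P}$. Fix positive rates $\eta_i$ and real linear forms $\lambda_i=\lambda_i(v,e)$ for $i\in[d]$. Let $\widehat J^\mu$ be the matrix of the system*
$$\begin{aligned}\dot\xi_i&=\eta_i\big(D_i^\mu(\bar W_i\xi_*+\lambda_i)-\xi_i\big)&&(i\le P),\\ \dot e_i&=\eta_i\big(D_i^\mu\lambda_i-e_i\big)&&(i>P).\end{aligned}\tag{1}$$
*Then there are matrices $W_G$ with $W_GX=U$ for which every $J^\mu$ is similar to $\widehat J^\mu+O(1/G)$ as $G\to\infty$.*

*Proof.* On $\mathbb R^d$, use the coordinates $\xi_1,\dots,\xi_P$ and $e_i=(\xi_i-F_i\xi_*)/G$ for $i>P$. Define
$$(W_G\xi)_i=\bar W_i\xi_*+\begin{cases}\lambda_i(v,e),&i\le P,\\ G\lambda_i(v,e),&i>P.\end{cases}$$
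If $\xi=Xc$, then $v=0$ and $e=0$, so $W_G\xi=Uc$. Hence $W_GX=U$.

The first $P$ equations of $\dot\xi=J^\mu\xi$ are those of (1). For $i>P$,
$$\dot e_i=\eta_i(D_i^\mu\lambda_i-e_i)+G^{-1}\big(\eta_i(D_i^\mu\bar W_i-F_i)\xi_*-F_i\dot\xi_*\big).$$
In the new coordinates, the last bracket is a linear form that does not depend on $G$. ∎

## 4 MAIN RESULTS

Section 4.1 states the capacity theorem. Section 4.2 treats the plain loop.

### 4.1 General Theorem

**Theorem 4.1** (Attractor capacity). *There is an absolute constant $C$ such that the following statements hold for every non-affine analytic $g$.*

- *Let $P\ge3$ and*
$$d\ge\Big(1+C\sqrt{\frac{\log\log P}{\log P}}\Big)P.$$
*Every family that has positive slopes and satisfies the generic conditions (G1)–(G4) is stored as attractors by some looped network of width $d$.*
- *Let $P\ge d+2$. The tuples $(x^1,\dots,x^P)$ that consist of fixed points of one looped network of width $d$ form a set of measure zero.*

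*Proof.* The first statement is proved in Section 5.

For the second, the functions $1,g(u_1),\dots,g(u_d),u_1$ on $\mathbb R^d$ are linearly independent, because $g$ is not affine. By Lemma A.1, the square matrix with rows $(1,g(u^\mu)^\top,u_1^\mu)$, $\mu\in[d+2]$, is invertible outside a null set of families.

Suppose the $x^\mu$ are fixed points, and put $u^\mu=Wx^\mu+b$. Then $x^\mu=g(u^\mu)$, and the last column of that matrix is a combination of the others. So $(x^\mu)$ lies in the image of a null set under the entrywise map $g$. This image is null because $g$ is locally Lipschitz. ∎

Thus a network with $d^2+2d$ parameters holds $(1-o(1))d^2$ freely chosen real numbers in its attractors.

### 4.2 Plain Loops

The next theorem needs neither leak rates nor positive slopes.

**Theorem 4.2** (Plain loops). *Let $P\ge2$, $d\ge2P$ and $K\in(0,1)$. Every family that satisfies (G1)–(G4) is stored as attractors by a plain loop with $\rho(D^\mu W)\le K$ for all $\mu$.*

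*Proof.* Take all $\eta_i=1$. By Lemma 3.4 and continuity of the spectral radius, it suffices to make every $I+\widehat J^\mu$ nilpotent.

Let $\mathcal I=\{P+1,\dots,2P\}$. Give each helper in $\mathcal I$ the same input $\lambda_i=v+\lambda_0(e)$, and give the other helpers input zero. Let $\lambda_1,\dots,\lambda_P$ depend only on $e$. Let $\mathbf d^\mu$ be the helper vector with entries $D_i^\mu$ on $\mathcal I$ and zero elsewhere. By (G4), the values $\lambda_0(\mathbf d^\mu),\dots,\lambda_P(\mathbf d^\mu)$ can be chosen freely and separately for each $\mu$.

Fix $\mu$, and define $A$ on $\mathbb R^P$ by $(A\xi)_i=D_i^\mu\bar W_i\xi_*$. The range of $I+\widehat J^\mu$ lies in the subspace $\{e=\zeta\mathbf d^\mu:\zeta\in\mathbb R\}$. In the coordinates $(\xi,\zeta)$, its restriction to that subspace is
$$\begin{pmatrix}A&0\\ v&0\end{pmatrix}+\kappa\,\mathbf e_{P+1}.$$
Here $v$ is regarded as a row vector. The column $\kappa$ can be chosen freely, since the slopes are nonzero.

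Suppose the first summand has an eigenvector with $\zeta=0$. Then $A\xi=z\xi$ and $v=0$. With $c=X_*^{-1}\xi_*$, this gives $\xi_i=X_ic$ and $(zX_i-D_i^\mu U_i)c=0$ for all $i\le P$. By (G3) we get $c=0$, a contradiction.

Lemma A.2 now gives a $\kappa$ for which the restriction is nilpotent. Then $I+\widehat J^\mu$ is nilpotent too. ∎

This proof uses about $P$ real parameters per pattern. To prove Theorem 4.1, we must use only $o(P)$.

## 5 THE CONSTRUCTION

Section 5.1 shows that each main neuron needs just one bit of information about the pattern, and needs it only at one time scale. Section 5.2 builds gains that depend on the pattern in a prescribed way. Section 5.3 uses two such gains to deliver a whole block of bits. Section 5.4 proves stability.

For bounded $P$, the claim follows from Theorem 4.2 by increasing $C$. We therefore assume that $P$ exceeds a large absolute constant, and fix a family as in Theorem 4.1.

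### 5.1 One Sign per Neuron

Fix $\mu$ and omit it from the notation. Define the row vectors
$$M_j=\mathbf e_j-D_j\bar W_j\quad(j\in[n]),\qquad\ell=D_P\bar W_P-F_P.$$
Let $\Gamma_j$ be the determinant with rows $M_1,\dots,M_{j-1},\ell,\mathbf e_{j+1},\dots,\mathbf e_n$. Multiplying these rows by $X_*$ gives the rows in (G2), so $\Gamma_j\ne0$. Put
$$\varepsilon_j=\varepsilon_j^\mu=\operatorname{sign}\Gamma_j.$$

Let $t$ be a large parameter. For $s\in\mathbb C_+$, write $|s|=t^{-\sigma}$, with $\sigma=+\infty$ when $s=0$. Let $\bar\sigma$ be the point of $[0,n]$ closest to $\sigma$. An index $j\in\{0,\dots,n\}$ is *near* if $|j-\bar\sigma|\le3/4$, and *far* otherwise. In estimates involving $t$, the implied constants may depend on $d$ and the family, but not on $t$ or $s$.

**Lemma 5.1** (Signs suffice). *Suppose complex numbers $\theta_j=\theta_j(t,s)$, $j\in[n]$, satisfy*
$$\theta_j=\varepsilon_j+O(t^{-1/4})\ \text{ for near }j,\qquad\theta_j=O\big(t^{|j-\bar\sigma|/2-3/8}\big)\ \text{ for far }j.\tag{2}$$
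*Then for all large $t$ and all $s\in\mathbb C_+$, the matrix with rows*
$$t^js\,\mathbf e_j+M_j+D_jt^{j/2}\theta_j\,\ell\qquad(j\in[n])\tag{3}$$
*is invertible.*

*Proof.* On $\mathbb C_+$ we have
$$\max(1,t^{j-\sigma})\le|1+t^js|\le2\max(1,t^{j-\sigma}).$$
Divide row $j$ by $1+t^js$. It becomes $R_j+a_jD_j\theta_j\ell$, where
$$R_j=\frac{t^js\,\mathbf e_j+M_j}{1+t^js},\qquad a_j=\frac{t^{j/2}}{1+t^js}.$$
The rows $R_j$ are bounded. Let $N_j$ be the determinant of $R$ with row $j$ replaced by $\ell$. By multilinearity, the determinant of the rescaled matrix is
$$\sum_{j=0}^na_j\chi_j,\qquad\text{where }a_0=1,\quad\chi_0=\det R,\quad\chi_j=D_j\theta_jN_j\ \ (j\ge1).$$

If $j$ is near, then $R_i=M_i+O(t^{-1/4})$ for $i<j$, and $R_i=\mathbf e_i+O(t^{-1/4})$ for $i>j$. Hence $\chi_j=\chi_j^*+O(t^{-1/4})$, where $\chi_0^*=1$ and $\chi_j^*=D_j|\Gamma_j|>0$.

Every $j\in\{0,\dots,n\}$ satisfies
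$$|a_j|\le t^{j/2-\max(j-\bar\sigma,0)}=t^{\bar\sigma/2-|j-\bar\sigma|/2}.$$
So each far term is $O(t^{\bar\sigma/2-3/8})$. This includes $j=0$, which is far only when $\bar\sigma>3/4$.

Let $a_{\max}$ be the largest $|a_j|$ over near $j$. An integer closest to $\bar\sigma$ shows that $a_{\max}\ge\frac12t^{\bar\sigma/2-1/4}$. Therefore
$$\Big|\sum_ja_j\chi_j\Big|\ \ge\ \Big|\sum_{j\text{ near}}a_j\chi_j^*\Big|-O(t^{-1/8})\,a_{\max}\ \ge\ \Big(\min_j\chi_j^*-O(t^{-1/8})\Big)a_{\max},$$
where the first step uses the estimates above, and the second holds because all the $a_j$ lie in one closed quadrant of $\mathbb C$. The right side is positive for large $t$. ∎

### 5.2 Programmable Gains

We say that a helper is *at rest* if $e_i=D_i^\mu\lambda_i$.

**Lemma 5.2** (Memory). *Let $H^1,\dots,H^P\in\mathbb R^{q\times q}$, and let $\mathrm{in}_1,\dots,\mathrm{in}_q$ be input forms. One can wire $2q\lceil\sqrt P\rceil$ helpers in two feedforward layers, with output forms $\mathrm{out}_1,\dots,\mathrm{out}_q$, so that for every $\mu$ these helpers at rest satisfy $\mathrm{out}=H^\mu\,\mathrm{in}$.*

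*Proof.* Take disjoint groups $\mathcal I_1,\dots,\mathcal I_q,\mathcal I'_1,\dots,\mathcal I'_q$, each of size $\lceil\sqrt P\rceil$. A helper in $\mathcal I_p$ receives $\mathrm{in}_p$. A helper $i'$ in a primed group receives $\sum_iA_{i'i}e_i$, where $i$ runs over all the unprimed groups. Put $\mathrm{out}_{p'}=\sum_{i'\in\mathcal I'_{p'}}e_{i'}$.

At rest, the coefficient of $\mathrm{in}_p$ in $\mathrm{out}_{p'}$ is
$$\sum_{i\in\mathcal I_p,\ i'\in\mathcal I'_{p'}}A_{i'i}D_i^\mu D_{i'}^\mu.$$
By (G4), this block of $A$ can be chosen so that the sum equals $H^\mu_{p'p}$ for every $\mu$. Different pairs $(p,p')$ use different blocks. ∎

We call this circuit a *memory of size $q$*. Its cost is proportional to $q$, and it holds $q^2$ gains.

### 5.3 Delivering the Signs

Set
$$m=\Big\lfloor\frac{\log P}{10\log\log P}\Big\rfloor,\quad r=\binom{2m}{m},\quad B=\lfloor r/4\rfloor,\quad w=2mB,\quad S=\Big\lceil\frac{n-1}{w}\Big\rceil.$$
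For large $P$ we have $4\le w=P^{o(1)}$ and $B2^{-m}\ge3\log P$.

**Bands and pools.** For $0\le k<S$, *segment* $k$ is $\{kw+1,\dots,(k+1)w\}$. Cut it into $2B$ consecutive *bands* of length $m$. Discard indices larger than $n-1$, and discard empty bands.

The odd-numbered bands of a segment form one *pool*, and the even-numbered bands form another. Both pools have *offset* $c=kw\in[0,n]$. Each pool owns $2B$ *gates*, and each gate $\gamma$ consists of two *channels*, $\gamma^-$ and $\gamma^+$.

A gate carries a fixed sign for each index of its pool. The pattern decides only the band in which the gate is open.

**Lemma 5.3** (Assignment). *There are signs $\omega_{j\gamma}\in\{\pm1\}$, one for each index $j$ and gate $\gamma$ of the same pool, with the following property. For every $\mu$, the bands of each pool can be assigned distinct gates of that pool so that $\omega_{j\gamma}=\varepsilon_j^\mu$ whenever the band of $j$ is assigned $\gamma$.*

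*Proof.* Choose the signs independently and uniformly. For a given $\mu$, process the bands of each pool in order, and take the first unused gate that matches on the current band.

At least $B$ gates are unused, and their signs on this band are independent of the earlier choices. So the step fails with probability at most $(1-2^{-m})^B\le P^{-3}$. There are at most $P^2$ steps over all patterns and bands. Hence some choice of signs has no failure. ∎

Fix these signs and assignments. Suppose that pattern $\mu$ assigns the gate $\gamma$ to the band $\{j_1,\dots,j_2\}$ of a pool with offset $c$. Define the gains of its two channels by
$$h_{\gamma^-}^\mu=t^{\,j_1-1-c},\qquad h_{\gamma^+}^\mu=t^{\,j_2+1-c}.\tag{4}$$
The channels of unassigned gates have gain zero. All gains lie in $[0,t^{w+1}]$.

Separate memories for the channels would need too many neurons. We let them share memories through the following graph.

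**Lemma 5.4** (Sharing). *For some $q=O(\sqrt{P/m})$, there is a bipartite graph with $q$ vertices on each side that contains $S$ edge-disjoint induced matchings of size $r$.*

*Proof.* Let $N$ be the least integer with $\binom N{2m}\ge S$. We have $(2m^2)^{2m}\le P^{1/2}<S$, so $N>2m^2\ge4m$. By minimality,
$$\binom N{2m}\le2\binom{N-1}{2m}<2S.$$

Let both sides consist of the $m$-subsets of $[N]$, so that $q=\binom Nm$, and join disjoint sets. Each $2m$-set $Z$ gives the matching $\{(A,Z\setminus A):A\subset Z,\ |A|=m\}$ of size $r$. It is induced, since an $m$-set $A'\subset Z$ is disjoint from $Z\setminus A$ only if $A'=A$. These matchings partition the edges.

Two random $m$-sets intersect with probability at most $m^2/N\le1/2$. Therefore
$$q^2/2\le r\binom N{2m}<2rS=O(P/m).\qquad∎$$

Use 16 memories of size $q$. Two pools share a memory when their bands have the same parity and their segment numbers agree modulo $8$. Within a memory, give each pool its own matching from Lemma 5.4. Give each channel $i$ of the pool its own edge $(p(i),p'(i))$ of that matching.

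Program the entry $H^\mu_{p'(i),p(i)}$ to equal $h_i^\mu$, and set all other entries to zero. Since the matchings are induced,
$$H^\mu_{p'(i),p(i')}=0\quad\text{for distinct channels }i,i'\text{ of one pool}.\tag{5}$$

**Wiring.** Let $\delta>0$ be small. We now specify the rates and forms in (1).

- A channel $i$ in a pool with offset $c$ has two helpers. We write their coordinates as $y_i$ and $\tilde y_i$. Both have rate $\delta$, and their inputs are, respectively,
$$\delta^{-1}t^{-c}(z_i-y_i-\tilde y_i)\quad\text{and}\quad\delta^{-1}t^{-c}y_i,\qquad\text{where }z_i=v-\mathrm{out}_{p'(i)}.$$
- In each of the 16 memories, $\mathrm{in}_p$ is the sum of $y_i$ over its channels with $p(i)=p$.
- One further memory, of size one, has input $v$ and gain $\varepsilon_n^\mu$. Call its output $\psi_n$.
- Main neuron $j$ has rate $t^{-j}$ and input $\lambda_j=-t^{j/2}\psi_j$. For $j<n$ we put
$$\psi_j=\sum_\gamma\omega_{j\gamma}(z_{\gamma^-}-z_{\gamma^+}),$$
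where the sum runs over the gates of the pool of $j$.
- The sensor and any spare helpers have $\lambda_i=0$. They and the memory neurons have rate $1/\delta$, and we call all of these neurons *fast*.

None of these rates or forms depends on $\mu$. The number of helpers required is
$$16BS+(32q+2)\lceil\sqrt P\rceil=O(P/\sqrt m),\tag{6}$$
with an absolute implied constant. This is at most $d-P$ once $C$ is large.

### 5.4 Stability

Fix $\mu$ again. Put the fast neurons at their equilibrium values, and let $\delta\to0$ in the other equations. Then $v=\ell\xi_*$, the memories act as programmed, and (1) becomes the *reduced system*
$$\begin{aligned}t^j\dot\xi_j&=-M_j\xi_*-D_jt^{j/2}\psi_j,\\ t^c\dot y_i&=\alpha_i(z_i-y_i-\tilde y_i),\\ t^c\dot{\tilde y}_i&=\beta_iy_i.\end{aligned}\tag{7}$$
Here $c$ is the offset of channel $i$, and $\alpha_i,\beta_i>0$ are the slopes of its two helpers.

**Lemma 5.5** (Reduced system). *For all large $t$, the matrix of (7) is Hurwitz.*

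*Proof.* Consider a vector that satisfies the eigenvalue equations for some $s\in\mathbb C_+$. We show that it is zero.

**Step 1: one channel.** The last two equations of (7) give $y_i=\phi_iz_i$, where
$$\phi_i=\Big(1+\frac{t^cs}{\alpha_i}+\frac{\beta_i}{t^cs}\Big)^{-1}\quad(s\ne0),\qquad\phi_i=0\quad(s=0).$$
They also show that $z_i=0$ forces $y_i=\tilde y_i=0$.

The bracket has real part at least $1$. When $t^{|\sigma-c|}$ exceeds a large constant, one of its last two terms dominates. Hence
$$\operatorname{Re}\phi_i\ge0,\qquad|\phi_i|\le1,\qquad|\phi_i|=\Theta\big(t^{-|\sigma-c|}\big).\tag{8}$$

**Step 2: one memory.** Index vectors by the channels of one of the 16 memories. Put $\Phi=\operatorname{diag}(\phi_i)$ and $\widetilde H_{ii'}=H_{p'(i),p(i')}$. The definition of $z_i$ gives
$$(I+\widetilde H\Phi)z=v\mathbf 1.$$

Among the pools of this memory, choose one whose offset is closest to $\bar\sigma$, and call it *active*. The offsets are at least $8w$ apart and lie in $[0,n]$. So every other pool satisfies
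$$|\sigma-c|\ge|\bar\sigma-c|\ge4w.\tag{9}$$

Let $\Phi_0$ keep only the active entries of $\Phi$, and put $T=I+\widetilde H\Phi_0$. With the active channels listed first, $T$ is block lower triangular. By (5), its first diagonal block is $\operatorname{diag}(1+h_i\phi_i)$. Its second diagonal block is the identity. Since $|1+h_i\phi_i|\ge1$, we get $\|T^{-1}\|=O(t^{w+1})$.

By (8) and (9), $\|\widetilde H(\Phi-\Phi_0)\|=O(t^{1-3w})$. Thus $I+\widetilde H\Phi$ is invertible for large $t$, and its inverse differs from $T^{-1}$ by
$$O\big(t^{2(w+1)+1-3w}\big)=O(t^{3-w})=O(t^{-1}).$$
It follows that $z_i=Z_iv$, where $Z_i$ does not depend on the vector under consideration, and
$$Z_i=\frac1{1+h_i\phi_i}+O(t^{-1})\ \text{ in the active pool},\qquad Z_i=O(t^{w+1})\ \text{ otherwise}.\tag{10}$$
In particular $Z_i=O(1)$ in the active pool. For an active channel with $h_i=t^a$, (8) and (10) give
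$$Z_i=\begin{cases}1+O(t^{-1/4}),&|\sigma-c|\ge a+1/4,\\ O(t^{-1/4}),&|\sigma-c|\le a-1/4.\end{cases}\tag{11}$$

**Step 3: the signs.** We now have $\psi_j=\theta_jv$, where
$$\theta_n=\varepsilon_n,\qquad\theta_j=\sum_\gamma\omega_{j\gamma}(Z_{\gamma^-}-Z_{\gamma^+})\quad(j<n).$$
We verify (2). It is immediate for $j=n$, so let $j<n$.

Suppose $j$ is far. If its pool is active, then $\theta_j=O(1)$, which suffices. Otherwise (9) gives $|j-\bar\sigma|\ge3w$. Then $\theta_j=O(t^{w+1})$ suffices, because $w+1\le3w/2-3/8$.

Suppose $j$ is near. Then $\sigma=\bar\sigma$ and $1/4\le\sigma-c\le w+3/4$, so the pool of $j$ is active. Every index in another band of this pool is at distance at least $2$ from $j$, because a pool contains only alternate bands. By (4), (10) and (11), the gates of the pool take the following values, up to $O(t^{-1/4})$.

| Gate $\gamma$ | $Z_{\gamma^-}$ | $Z_{\gamma^+}$ |
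|---|---|---|
| unassigned, or assigned to an earlier band | $1$ | $1$ |
| assigned to the band of $j$ | $1$ | $0$ |
| assigned to a later band | $0$ | $0$ |

Only the gate assigned to the band of $j$ contributes. Lemma 5.3 then gives $\theta_j=\varepsilon_j+O(t^{-1/4})$.

**Step 4: conclusion.** The first equation of (7) says that the matrix (3) annihilates $\xi_*$. By Lemma 5.1, $\xi_*=0$. Hence $v=0$, every $z_i$ vanishes, and so do all $y_i$ and $\tilde y_i$. ∎

*Proof of the first statement of Theorem 4.1.* By (6), there are enough helpers. We choose the parameters in the following order. Each choice has to work for only finitely many $\mu$.

1. Choose $t$ so that Lemma 5.5 holds for every $\mu$.
2. Order the fast neurons as follows: sensor, first memory layers, second memory layers, spare helpers. Their diagonal block in $\widehat J^\mu$ is $\delta^{-1}$ times a triangular matrix with diagonal $-1$. The fast rows are $\delta^{-1}$ times fixed rows. The other rows depend on $\delta$ only through the terms $-\delta y_i$ and $-\delta\tilde y_i$. By Lemma A.3, we can choose $\delta$ so that every $\widehat J^\mu$ is Hurwitz.
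3. By Lemma 3.4, choose $G$ so that every $J^\mu$ is Hurwitz. Put $W=W_G$ and $b=u^P-Wx^P$.
4. Multiply all the rates by one small number $\tau>0$, keeping $W$ and $b$. The rates then lie in $(0,1]$, and each eigenvalue $s$ of the previous $J^\mu$ satisfies $|1+\tau s|<1$.

The resulting network stores the family as attractors. ∎

## 6 CASE STUDY

We first consider activations with $g'>0$ everywhere, such as tanh, the logistic function, softplus and the exponential. Let $\operatorname{cap}_g(d)$ be the largest $P$ such that almost every $P$-tuple of points of $g(\mathbb R)^d$ can be stored as attractors.

**Corollary 6.1** (One pattern per neuron). *If $g'>0$ everywhere, then*
$$d-O\Big(d\sqrt{\frac{\log\log d}{\log d}}\Big)\le\operatorname{cap}_g(d)\le d+1.$$
*The same bounds hold for exponentially stable equilibria of the continuous-time network*
$$\tau_i\dot u_i=-u_i+\sum_jW_{ij}g(u_j)+b_i,$$
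*where the weights, biases and time constants $\tau_i>0$ are free.*

*Proof.* The map $g$ is a diffeomorphism onto its range. So null sets of families correspond to null sets of patterns, and Theorem 4.1 and Lemma 3.3 give the first claim.

The equilibria of the continuous-time network are the solutions of $u=Wg(u)+b$, so the upper bound carries over. With $\tau_i=1/\eta_i$, its Jacobian at $u^\mu$ is $(D^\mu)^{-1}J^\mu D^\mu$. This matrix is Hurwitz whenever $\rho(I+J^\mu)<1$. ∎

The lower bound holds with probability one under every joint distribution of the patterns that has a density, however strong the correlations are. An arbitrary family can be stored after an arbitrarily small perturbation.

The quartic and exponential activations of [KLL+24] are analytic and non-affine, but not monotone. Theorem 4.2 applies to both without change. Theorem 4.1 applies to generic patterns on their increasing branches.

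## 7 CONCLUSION

With one leak rate per neuron, a looped network can make asymptotically as many generic vectors attracting as it can make fixed. Separated time scales reduce stability to one sign per neuron and pattern, and a vanishing fraction of the neurons can supply all of these signs.

Two questions remain open. For the plain loop, our bounds $\lfloor d/2\rfloor$ and $d+1$ differ by a factor of two. We also do not know the capacity when the weights, leak rates and basin radii must stay within a polynomial range.

# Appendix

**Roadmap.** Appendix A collects three standard tools. Appendix B proves Lemma 3.3.

## A TOOLS

**Lemma A.1** (Independent rows). *Suppose each row of a square matrix is a real analytic, possibly complex-valued, function of its own group of real variables. Suppose also that the entries of each row are linearly independent functions over $\mathbb C$. Then the determinant is generically nonzero.*

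*Proof.* The values of each row span the whole space. So we can choose the groups of variables in turn, keeping each row outside the span of the earlier ones. The determinant is therefore a nonzero analytic function, and its zero set is closed and null. ∎

The next lemma combines the Hautus criterion with the pole shifting theorem.

**Lemma A.2** (Pole placement, see [Son98]). *Let $A\in\mathbb R^{k\times k}$, and let $c$ be a real row vector. No complex eigenvector of $A$ lies in $\ker c$ if and only if $c,cA,\dots,cA^{k-1}$ are linearly independent. In that case $A+\kappa c$ is nilpotent for some real column $\kappa$.*

**Lemma A.3** (Two time scales, see [KKO86]). *Suppose $A_{11}(\delta)\to A_{11}$ as $\delta\to0$, and both $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz. Then*
$$\begin{pmatrix}A_{11}(\delta)&A_{12}\\ A_{21}/\delta&A_{22}/\delta\end{pmatrix}$$
*is Hurwitz for all small $\delta>0$.*

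*Proof.* Suppose it has an eigenvalue $s_\delta\in\mathbb C_+$ along a sequence $\delta\to0$. The resolvent $(\zeta I-A_{22})^{-1}$ is bounded on $\mathbb C_+$. Eliminating the second block shows that $s_\delta$ is an eigenvalue of
$$A_{11}(\delta)+A_{12}(\delta s_\delta I-A_{22})^{-1}A_{21}.$$
Hence $s_\delta$ is bounded and $\delta s_\delta\to0$. Any limit point of $s_\delta$ is then an eigenvalue of $A_{11}-A_{12}A_{22}^{-1}A_{21}$ in $\mathbb C_+$, a contradiction. ∎

## B GENERIC FAMILIES

*Proof of Lemma 3.3.* There are finitely many choices of $\mu$, $j$, $\mathcal I$ and $\mathcal I'$, so we treat each separately.

**Conditions (G1) and (G2).** Fix $\mu$. Taking differences from pattern $\mu$ instead of pattern $P$ multiplies $X$ and $U$ on the right by one constant invertible matrix. After this change, the row $zX_i-D_i^\mu U_i$ has entries
$$z\big(g(u_i^\nu)-g(u_i^\mu)\big)-g'(u_i^\mu)(u_i^\nu-u_i^\mu),\qquad\nu\ne\mu.$$
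Only entry $\nu$ involves $u_i^\nu$. Its derivative in that variable is $zg'(u_i^\nu)-g'(u_i^\mu)$, which is not identically zero because $g'$ is not constant. So for each fixed $z\in\mathbb C$, the entries are linearly independent functions. The same argument applies to the entries of $X_i$.

Rows that belong to different neurons involve different variables. Lemma A.1 therefore gives (G2) and the invertibility of $X_*$. The slopes are generically nonzero because $g'\not\equiv0$.

**Condition (G4).** The functions $g'(u_i)$, $i\in\mathcal I$, are nonconstant functions of distinct variables, so they are linearly independent. For disjoint $\mathcal I$ and $\mathcal I'$, the products $g'(u_i)g'(u_{i'})$ are then linearly independent as well. In each case, keep $P$ of the functions and apply Lemma A.1 with one row per pattern.

**Condition (G3).** Assume (G1), and define $A$ and $v$ as in the proof of Theorem 4.2. The kernel of $v$ consists of the vectors $(X_ic)_{i\le P}$, and $A$ maps such a vector to $(D_i^\mu U_ic)_{i\le P}$. By Lemma A.2, (G3) holds for $\mu$ exactly when
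$$\det(v;\,vA;\,\dots;\,vA^{P-1})\ne0.$$
After multiplication by a power of $\det X_*$, this determinant is analytic on $\mathbb R^{dP}$. It remains to show that it does not vanish identically.

Suppose it does. For $k\in[P]$, let $p_k(z)$ be the determinant of the rows $zX_i-D_i^\mu U_i$ with $i\in[P]\setminus\{k\}$. By Lemma A.1, every $p_k$ generically has degree $n$. Among the families with this property and (G1), choose one for which $p_P$ has the most distinct roots. On a small open box around that family, these roots are continuous functions of the family.

At each point of the box, (G3) fails at one of these roots. The failure sets of the individual roots are closed and finite in number, so one of them contains a smaller open box. On that box, one continuous function $z$ is a root of every $p_k$.

The polynomial $p_k$ does not involve the variables of neuron $k$, nor those of any helper. When only such variables change, $z$ stays in a finite set, and so it is constant by continuity. Hence $z$ is constant on the box. For this fixed $z$, the determinant $p_P(z)$ vanishes on an open set. This contradicts Lemma A.1. ∎
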